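# THE NUMBER OF ACTIVITIES NEEDED FOR AN UNCERTAIN DEMAND

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig turns a class of two-stage problems into linear programs by replacing the derivative of each expected cost with a step function. We ask how small the program can be if any construction is allowed, and find the worst-case number of inequalities up to a constant factor.

For error $\epsilon$ and arbitrary demand distributions on $[0,1]$, the answer is $\epsilon^{-1/4}/\sqrt{\log(1/\epsilon)}$. For densities on $[0,1]$ that are bounded in the Hölder norm $C^s$, $s>0$, and bounded away from zero, it is $\epsilon^{-1/(2s+4)}/\sqrt{\log(1/\epsilon)}$. The step function needs order $\epsilon^{-1/2}$ in both cases. Exact orders are also found in any fixed number of variables, for Lipschitz convex costs and for strongly convex costs of class $C^\sigma$, $\sigma>2$. The bounds count inequalities, not coefficients or running time.

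---

The main construction of Dantzig [5] concerns the expected shortage

$$\phi(u)=\operatorname{Exp}\,(d-u)_+ \tag{1}$$

at a destination with supply $u$ and demand $d$. By a result of Scarf given there, $\phi''$ is the density of $d$. Dantzig approximates $\phi'$ by a step function and adds one activity for each step. Later work optimizes the steps [13, 16], but a density bounded away from zero always requires order $\epsilon^{-1/2}$ of them, however smooth it is. We determine how many activities the demand itself requires.

A *program of size $k$* is a polyhedron $\Pi$ given by $k$ inequalities and any number of equations. In standard form it has $k$ nonnegative activities. Its value is

$$\psi(u)=\min\{t:(u,t,y)\in\Pi\}.$$

For a function $\phi$ on $Q=[0,1]^n$, let $\operatorname{size}(\phi,\epsilon)$ be the least size of a program with $|\psi-\phi|\le\epsilon$ on $Q$. Such a program can replace $\phi$ under any first-stage restrictions that keep $u$ in $Q$. A program for a sum is obtained by joining programs for the summands.

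Throughout, $n$ is fixed and $\epsilon$ is small. The letters $C,c$ denote positive constants depending only on $n$ and the other fixed parameters.

## Example 1: Uniform Demand

If $d$ is uniform on $[0,1]$, then $\phi(u)=(1-u)^2/2$. Here size $O(\log(1/\epsilon))$ suffices, by the folding method of Ben-Tal and Nemirovski [2]. We derive this from a lemma that combines Yannakakis's factorization theorem [17] with a rounding argument of Rothvoß [14].

**Lemma 1:** *Let $\phi$ be the pointwise maximum on $Q$ of a bounded set $\mathcal L$ of affine functions. For $\epsilon,\epsilon'\ge0$, consider nonnegative functions $a_i,b_i$ with*

$$\Big|\phi(x)-\ell(x)+\epsilon-\sum_{i=1}^k a_i(x)b_i(\ell)\Big|\le\epsilon'\qquad(x\in Q,\ \ell\in\mathcal L). \tag{2}$$

*(a) If (2) holds and $D=k+n+2$, then $\operatorname{size}(\phi,\epsilon+2D\epsilon')\le3D$.*

*(b) Condition (2) can be met with $2\epsilon$ in place of $\epsilon$, with $\epsilon'=0$, and with $k=\operatorname{size}(\phi,\epsilon)+2n+2$.*

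**Proof:** (a) Discard terms with $a_i\equiv0$. The vectors $(1,\ell,b(\ell))\in\mathbb R^D$ are then bounded. Choose among them a basis of their span, indexed by $\ell_j$, whose absolute determinant is at least half the supremum. By Cramer's rule, each of the vectors has coordinates in $[-2,2]$ in this basis. The system

$$y\ge0,\qquad |t+\epsilon-\ell_j(u)-b(\ell_j)\cdot y|\le\epsilon'\quad\text{for all }j \tag{3}$$

therefore implies $t\ge\ell(u)-\epsilon-2D\epsilon'$ for every $\ell\in\mathcal L$. It is satisfied by $(x,\phi(x),a(x))$.

(b) Add $u\in Q$ and a variable $t'\ge t-\epsilon$ to a smallest program. For each $x$, choose a feasible point with $(u,t')=(x,\phi(x))$. The function $t'-\ell(u)+2\epsilon$ is nonnegative on the polyhedron. By Farkas's lemma it is a nonnegative combination of the slacks and the constant 1. Evaluate this at the chosen points. ∎

For $x,z\in[-1,1]$ we have

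$$(x-z)^2=(|x|-|z|)^2+4x_+z_-+4x_-z_+. \tag{4}$$

Replace $x,z$ by $|x|-\frac12,|z|-\frac12$ and repeat on the halved interval. After $m$ steps, $(x-z)^2$ is within $4^{1-m}$ of a sum of $2m$ nonnegative products. Lemma 1(a) gives the logarithmic bound.

## Example 2: Demand with a Smooth Density

If the density is of class $C^s$ and bounded below on $[0,1]$, then (1) is strongly convex and of class $C^{s+2}$. (For integer $\sigma$, we take $C^\sigma$ to mean that the derivatives of order $\sigma-1$ are Lipschitz.)

**Theorem 1:** *Fix $n\ge1$, $\sigma>2$ and a sufficiently large $\Lambda$. Among functions on $Q$ with $\|\phi\|_{C^\sigma}\le\Lambda$ and $\nabla^2\phi\succeq\Lambda^{-1}I$, the largest value of $\operatorname{size}(\phi,\epsilon)$ is*

$$\Theta\!\left(\frac{\epsilon^{-n/(2\sigma)}}{\sqrt{\log(1/\epsilon)}}\right).$$

*For $n=1$, the lower bound is attained by functions (1).*

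The lower bound is proved under Example 4 and the upper bound near the end of the paper. We shall need a rough version first.

**Lemma 2:** *For every $\nu>0$ and every sufficiently large integer $\rho$, a strongly convex $\phi\in C^\rho(Q)$ has $\operatorname{size}(\phi,\epsilon)\le C\epsilon^{-\nu}$. The constant depends on $\phi$ only through an upper bound on its norm and a lower bound on its Hessian.*

**Proof:** If $\ell_z$ is the tangent at $z$, then

$$\phi(x)-\ell_z(x)=(x-z)^{\mathsf T}H(x,z)(x-z),\qquad H=\int_0^1(1-t)\nabla^2\phi(z+t(x-z))\,dt\succeq cI.$$

Cut $Q$ into cubes of side $1/N$. On each product of two cubes, replace $H$ by its Taylor polynomial of degree $\rho-3$, with error $CN^{2-\rho}$. Expand this polynomial in the tensor Bernstein basis of the product. The matrix coefficients are within $C/N$ of a value of $H$, so they are positive definite for large $N$.

We obtain $CN^{2n}$ terms $a(x)b(z)(v\cdot x-v\cdot z)^2$, with $a,b\ge0$ and $a,b,v$ bounded. Only $C$ terms are nonzero at any point. Apply (4) to each. Lemma 1(a) gives a program of size $CN^{2n}\log N$ and error $CN^{2n+2-\rho}\log N$. For large $\rho$ this proves the claim. ∎

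## Example 3: Arbitrary Demand and the Multi-Stage Problem

Suppose the first stage of a multi-stage model affects the later stages through $n$ quantities $u\in Q$. The least expected cost of the later stages is convex in $u$, by [5]. If it is also Lipschitz, the next theorem applies after scaling, whatever the number of stages or outcomes.

**Theorem 2:** *Fix $n\ge1$. Among convex 1-Lipschitz functions on $Q$, the largest value of $\operatorname{size}(\phi,\epsilon)$ is*

$$\Theta\!\left(\frac{\epsilon^{-n/4}}{\sqrt{\log(1/\epsilon)}}\right).$$

*For $n=1$, the lower bound is attained by functions (1).*

Without auxiliary variables the order is Dudley's $\epsilon^{-n/2}$ [6]. For $n=1$, the best general published bound known to us is $O(\epsilon^{-1/3})$. It follows from Shitov's programs of size $O(N^{2/3})$ for $N$-gons [15].

Size $O(\sqrt N)$ was obtained by Kwan, Sauermann and Zhao [10] for polygons inscribed in a circle and for certain random polytopes. Black, Hertrich, Kober and Loho [3] obtained it for all polygons when a difference of two programs is allowed. An exact program for a generic $N$-gon needs size of order at least $\sqrt N$ [8]. Thus no worst-case bound for $N$-gons could give less than $\epsilon^{-1/4}$, and Theorem 2 goes below this.

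## Example 4: Demands That Are Hard to Describe

We prove both lower bounds by the counting method of [14] and [8]. For Theorem 2, put $\sigma=2$.

Take a nonzero smooth function $\chi$, supported in the interior of $Q$, with $\|\nabla^2\chi\|\le1/(2n)$. Consider

$$\phi_e(x)=\frac1{2n}|x-\mathbf 1|^2+N^{-\sigma}\sum_{k\in\{0,\dots,N-1\}^n}e_k\,\chi(Nx-k),\qquad e_k\in\{0,1\}.$$

These functions have uniformly bounded $C^\sigma$ norms, and their Hessians are at least $I/(2n)$. Each partial derivative increases from $-1/n$ to 0 across $Q$, so they are 1-Lipschitz. For $n=1$ they have the form (1), with densities between $\frac12$ and $\frac32$. Choose $N$ of order $\epsilon^{-1/\sigma}$ so that any two differ somewhere by more than $3\epsilon$.

Suppose they all have size at most $k$, and put $D=k+3n+4$. Apply Lemma 1(b) to each function and its tangents. Discard zero terms and scale the others so that $\sup a_i=1$. Then $b_i\le C$. After padding with zeros and repeated rows, the system (3) is described by at most $D^2$ numbers in $[-C,C]$.

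Suppose these numbers agree within $\zeta=\epsilon/(2D^2)$ for two functions $\phi,\tilde\phi$. Then $(x,\tilde\phi(x),\tilde a(x))$ satisfies the system for $\phi$ with $\epsilon'=D\zeta$. Hence $\tilde\phi\ge\phi-3\epsilon$. The same holds with the functions exchanged, so they coincide. Therefore

$$2^{N^n}\le(CD^2/\epsilon)^{D^2},$$

which gives $k\ge cN^{n/2}/\sqrt{\log(1/\epsilon)}$. ∎

The count allows each of the roughly $k^2$ coefficients to carry order $\log(1/\epsilon)$ bits. The constructions below use this whole capacity.

## Example 5: Many Costs Served by One Program

Functions $F_1,\dots,F_M$ on $Q$ have a *common program* of size $r$, error $\epsilon$ and range $A$ if

$$|F_i-\Phi\circ L_i|\le\epsilon\quad\text{on }Q.$$

Here the $L_i$ are affine maps of $Q$ into a cube $[-A,A]^m$. The function $\Phi$ is the value of a program of size $r$, and is finite and 2-Lipschitz on $\mathbb R^m$ for the maximum norm. In two-stage language, the functions share their second-stage matrix and costs.

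Lemma 4 will assemble a function from parts that have a common program. Lemma 5 will construct small common programs. Both use the following variant of a superimposed code.

**Lemma 3:** *Let $\mathcal N$ be a family of subsets of a finite set $I$. Suppose each subset has at most $\Delta$ elements and each element lies in at most $\Delta'$ subsets, where $\Delta,\Delta'\ge1$. There are a set $Z$ with $|Z|\le C\Delta\log(2\Delta\Delta')$ and subsets $G_i\subset Z$, $i\in I$, with the following property. For each $N\in\mathcal N$ there are probability measures $\omega_i$, $i\in N$, on $Z$ such that*

$$\omega_i(G_j)=\mathbf 1[i=j]\quad(i,j\in N),\qquad \sum_{i\in N}\omega_i(G_j)\le2\quad(j\in I). \tag{5}$$

**Proof:** Colour the elements of $I$ independently and uniformly with $\lceil4\Delta\rceil$ colours, in each of $D$ rounds. Let $Z$ consist of all pairs (round, colour), and let $G_i$ be the $D$ pairs received by $i$.

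For $i\in N$, call a pair in $G_i$ *private* if no other member of $N$ receives it. In each round this has probability at least $3/4$. By Hoeffding's inequality, $i$ has fewer than $D/2$ private pairs with probability at most $e^{-D/8}$. Each such event shares random variables with at most $\Delta^2\Delta'$ of these events, itself included. By the local lemma [7], all can be avoided when $D=\lceil8\log(e\Delta^2\Delta')\rceil$.

Let $\omega_i$ be uniform on the private pairs of $i$. These measures have disjoint supports and atoms at most $2/D$, which gives (5). ∎

For a finite convex function $f$ on $\mathbb R^n$ with finite conjugate $f^*$, write

$$\ell_p(x)=p\cdot x-f^*(p),\qquad S(x,p)=f(x)-\ell_p(x)\ge0.$$

Let $R_\epsilon(X,P)$ be the least number of products $a(x)b(p)$, with $a,b\ge0$, whose sum is $S+\epsilon$ on $X\times P$. This number is subadditive when $X\times P$ is partitioned into product sets. It is unchanged when $(f,X)$ and $(f^*,P)$ are exchanged.

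The next lemma develops the idea, due to Shitov [15] and to Kwan, Sauermann and Zhao [10], that distant parts of a convex surface can share inequalities.

**Lemma 4:** *Let $X$ be the union of parallelepipeds $\Sigma_1,\dots,\Sigma_M$, each identified affinely with $Q$. Suppose $f=g_i+\delta F_i$ on $\Sigma_i$, with $g_i$ affine and $0\le F_i\le2$.*

*(a) $R_{2\delta}(X,\mathbb R^n)\le(2n+2)M$.*

*(b) Suppose the $F_i$ have a common program of size $r\ge1$, error $\epsilon\le1$ and range $A$. Let $\mathcal N$ be a family of subsets of $\{1,\dots,M\}$ as in Lemma 3, with $\Delta'=\Delta$. Suppose that for every $p\in P$ there is an $N\in\mathcal N$ such that $S(\cdot,p)\ge(10+8A)\delta$ on each $\Sigma_j$ with $j\notin N$. Then*

$$R_{2\epsilon\delta}(X,P)\le C\big(M+r\Delta\log(2\Delta)\big).$$

**Proof:** Partition $X$ into sets $X_j\subset\Sigma_j$. Evaluate the $2n+2$ facet slacks of the prism $\Sigma_j\times[0,2]$ at $(x,F_j(x))$ for $x\in X_j$, and extend them by zero. Every affine function that is nonnegative on a prism is a nonnegative combination of its slacks. Applied to $\delta t+g_j(x)-\ell_p(x)+2\delta$, this proves (a).

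For (b), lower $\Phi$ by $\epsilon$, so that $F_j-2\epsilon\le\Phi\circ L_j\le F_j$. The points $(L_j(x),F_j(x))$ now lie in the epigraph of $\Phi$. As in Lemma 1(b), Farkas's lemma gives $r+2$ nonnegative functions on $X$ with the following property: for each affine $h\le\Phi$, some nonnegative combination of them equals $F_j-h\circ L_j$ on every $X_j$.

For each $z\in Z$, multiply these functions by the indicator of $\bigcup_{j:\,z\in G_j}X_j$. This gives $(r+2)|Z|$ functions.

Fix $p$ and its set $N$. For $i\in N$, minimize $\Phi\circ L_i-(\ell_p-g_i)/\delta$ over $\Sigma_i$. The minimum is at least $-2\epsilon$. The optimality condition gives an affine $h_i$, supporting $\Phi$ at a point of $L_i(\Sigma_i)$, such that

$$g_i+\delta\,h_i\circ L_i\ge\ell_p-2\epsilon\delta\quad\text{on }\Sigma_i. \tag{6}$$

At the point of support $h_i\ge-2$. The Lipschitz bound then gives $h_i\ge-2-4A$ on $[-A,A]^m$.

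Some nonnegative combination of our $(r+2)|Z|$ functions equals $\delta\sum_{i\in N}\omega_i(G_j)(F_j-h_i\circ L_j)$ on every $X_j$. Subtract it from $S(\cdot,p)+2\epsilon\delta$. On $X_j$ the remainder is the value at $t=F_j(x)$ of

$$\delta t+g_j(x)-\ell_p(x)+2\epsilon\delta-\delta\sum_{i\in N}\omega_i(G_j)\big(t-h_i(L_j(x))\big).$$

This affine function is nonnegative on $\Sigma_j\times[0,2]$. For $j\in N$, this follows from (5) and (6). For $j\notin N$, we have $g_j-\ell_p\ge(8+8A)\delta$, while the sum is at most $2(4+4A)$. The prism slacks therefore supply the remainder. ∎

Next, let $W_1,\dots,W_T\subset[-\eta,\eta]^{2^n}$ be nonempty polytopes, called *patterns*. Assume each is the projection of a polyhedron with at most $m$ inequalities, $m\ge1$. A *piece* is a function

$$\varphi_i(x)=\min_{w\in W_{\tau(i)}}\ \max_{1\le j\le2^n}\big(\ell_{ij}(x)+w_j\big),\qquad \ell_{ij}\text{ affine}.$$

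Put $K=21T^4\eta$. In a list of pieces, call piece $i$ *active* at $x$ if

$$\max_j\ell_{ij}(x)\ge\max_{i',j}\ell_{i'j}(x)-K.$$

We shall store each pattern only a few times and let the pieces call it by number. Tabulating short patterns is Lupanov's method in circuit synthesis [11]. The point here is to make a convex program carry out the lookup.

**Lemma 5:** *Suppose $K\le1$. Let each of $M$ functions on $Q$ be a maximum of at most $r$ pieces with these patterns. Suppose that $|\ell_{ij}|\le A$ on $Q$, and that at most $\Delta$ pieces of any one function are active at any point. Then the functions have a common program with error 0, range $A+2$ and size*

$$C\big(r+\Delta Tm\log(2Mr)\big).$$

**Proof:** Pad each list to $r$ pieces using $\ell_{ij}=-A-2$. The added pieces are never active. For each function, the active set is determined by the signs of $Cr^2$ affine functions of $x$. Hence at most $CMr^{2n}$ active sets occur in all. We may assume $\Delta\le r$, and Lemma 3 applied to these sets gives $|Z|\le C\Delta\log(2Mr)$.

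A *state* is a list $(\pi_\tau,w_\tau)_{\tau\le T}$ with $\pi_\tau\ge0$ and $w_\tau\in\pi_\tau W_\tau$. States form a cone, described with auxiliary variables by $T(m+1)$ inequalities. Put $\theta_\tau=(1,\tau,\tau^2)$, and associate with a state the vectors

$$w=\sum_\tau w_\tau,\qquad \vartheta=\sum_\tau\pi_\tau\theta_\tau.$$

If $e=\|\vartheta-\theta_\tau\|_\infty$, then

$$\sum_{\tau'\ne\tau}\pi_{\tau'}\le\sum_{\tau'}\pi_{\tau'}(\tau'-\tau)^2=(\tau^2,-2\tau,1)\cdot(\vartheta-\theta_\tau)\le4T^2e.$$

It follows that $|\pi_\tau-1|\le5T^2e$. With $\kappa=9T^2\eta$, we conclude that

$$\operatorname{dist}_\infty(w,W_\tau)\le\kappa\|\vartheta-\theta_\tau\|_\infty. \tag{7}$$

The program has one variable state for each element of $Z$. Let $w^i,\vartheta^i$ be the vectors associated with the sum of the states in $G_i$. Define

$$\Phi(y,b)=\min_{\text{states}}\ \max_{i,j}\big(y_{ij}+w^i_j+\|\kappa\vartheta^i-b_i\|_\infty\big).$$

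This program has the stated size. Use the inputs $y_{ij}=\ell_{ij}(x)$ and $b_i=\kappa\theta_{\tau(i)}$. By (7), $\Phi\ge\max_i\varphi_i(x)$ at these inputs. Since $\Phi$ is an infimum of 2-Lipschitz functions, it is finite and 2-Lipschitz everywhere.

For the reverse inequality, let $N$ be the active set. For $i\in N$, let $\xi_i$ be the state with unit mass on $\tau(i)$ whose vector $w$ attains $\varphi_i(x)$. Give $z\in Z$ the state $\sum_{i\in N}\omega_i(z)\xi_i$.

By (5), each active piece receives exactly $\xi_i$ and contributes $\varphi_i(x)$. An inactive piece receives mass at most 2. It contributes at most

$$\max_j\ell_{ij}(x)+2\eta+2T^2\kappa\ \le\ \max_{i',j}\ell_{i'j}(x)-\eta\ \le\ \max_{i'}\varphi_{i'}(x).\qquad∎$$

## Solution for Example 2: Smooth Costs

Put $\nu=n/(8\sigma)$ and take $\rho>\sigma$ as in Lemma 2.

**A table of bumps.** Let $\Psi_1,\dots,\Psi_T$ be supported in the interior of $Q$, with all partial derivatives of orders $0,\dots,\rho$ bounded by $1/n$. For an arbitrary table $\tau:\mathbb Z^n\to\{1,\dots,T\}$, let

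$$f(x)=|x|^2+\lambda^2\sum_k\Psi_{\tau(k)}(x/\lambda-k). \tag{8}$$

Then $I\preceq\nabla^2f\preceq3I$. We claim that if $T^4\lambda$ is below a suitable constant, then on any translate of $Q$,

$$\operatorname{size}(f,\epsilon)\le C\big(\lambda^{-n/2}+T^{2n+1}\epsilon^{-\nu}\log(1/\lambda)\big). \tag{9}$$

Put $N=\lceil\lambda^{-1/2}\rceil$ and $\delta=n(N\lambda)^2$. Cover the translate by $M\le C\lambda^{-n/2}$ cubes of the grid of side $N\lambda$. On each cube, subtract the tangent at the lower corner and rescale to $Q$. What remains is $\delta\tilde f/n$, where $\tilde f$ has the form (8) with $1/N$ in place of $\lambda$, and $0\le\tilde f/n\le2$.

We write $\tilde f$ approximately as a maximum of $N^n$ pieces. By Lemma 2, the function $H_\tau(u)=|u|^2+\Psi_\tau(u)$ is within $\epsilon$ on $Q$ of the value $\psi_\tau$ of a program of size $C\epsilon^{-\nu}$. For $k\in\{0,\dots,N-1\}^n$ and $v\in\{0,2\}^n$, set $u=Nx-k$ and

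$$\ell_{kv}(x)=|x|^2-N^{-2}(|u|^2-v\cdot u),$$

$$W_\tau=\{N^{-2}(t-v\cdot u')_v:\ u'\in Q,\ \psi_\tau(u')\le t\le n+2\}.$$

The $\ell_{kv}$ are affine and uniformly bounded on $Q$, and we may take $\eta=CN^{-2}$. Piece $k$ is within $\epsilon$ of

$$|x|^2-N^{-2}|u|^2+N^{-2}\min_{u'\in Q}\Big(H_{\tau(k)}(u')+\max_v v\cdot(u-u')\Big). \tag{10}$$

Each partial derivative of $H_\tau$ increases from 0 to 2 across $Q$, so $\nabla H_\tau(Q)\subset[0,2]^n$. Hence (10) equals $\tilde f(x)$ when $u\in Q$. When $u\notin Q$, take for $u'$ the nearest point of $Q$. There $\nabla H_\tau(u')=2u'$, so this choice gives the value at $x$ of a tangent of $\tilde f$. Thus (10) never exceeds $\tilde f$, and the maximum of the pieces is within $\epsilon$ of $\tilde f$.

For $x\in Q$ the largest $\ell_{kv}(x)$ is at least $|x|^2$. An active piece therefore has $|u|^2-2\sqrt n|u|\le CT^4$, so at most $CT^{2n}$ pieces are active. Lemma 5 gives the functions $\tilde f/n$ a common program of error $\epsilon$ and bounded range. Its size is at most the right side of (9).

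Finally, $S(x,\nabla f(z))\ge|x-z|^2/2$. So Lemma 4(b) applies with bounded $\Delta$: take for $\mathcal N$ the sets of cubes within a fixed number of grid steps of a given cube. Lemma 1(a) now proves (9).

**Reduction to tables.** Extend $\phi$ to a function on $\mathbb R^n$ with fixed compact support and $C^\sigma$ norm at most $C$. We use the standard wavelet expansion [12]. There are $2^n-1$ compactly supported functions $\chi$, with $\rho$ continuous derivatives, such that for any $j_0$,

$$\phi=\phi_0+\sum_{j\ge j_0}\sum_{\chi,k}\alpha_{j\chi k}\,\chi(2^jx-k),\qquad|\alpha_{j\chi k}|\le C_12^{-j\sigma}.$$

The $C^\rho$ norm of $\phi_0$ is bounded in terms of $j_0$ and the fixed parameters.

Write each coefficient as $C_12^{-j\sigma}\sum_{b\ge1}\pm2^{-b}$. Choose $J$ with $2^{-J\sigma}$ of order $\epsilon$. Keep only the terms with $j\le J$ and $b\le(\sigma+1)(J-j)+1$. The error is at most $C\epsilon$.

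At level $j$, let $L$ be the largest even integer with $L^n\le\gamma j$, where $\gamma>0$ is small. Put $\lambda=L2^{-j}$. Consider the $2^n$ grids of side $\lambda$ with origins in $\{0,\lambda/2\}^n$. If $j_0$ is large, each wavelet of level $j$ is supported in the interior of a cube of one of these grids. Assign it to one such grid.

For each triple $(j,b,\text{grid})$, add $\kappa_{jb}|x|^2$ to the sum of its terms, where

$$\kappa_{jb}=2^{-b-j(\sigma-2)/2}.$$

Up to a translation and an affine function, the result is $\kappa_{jb}$ times a function (8). Its bumps are specified by $CL^n$ symbols from $\{0,\pm1\}$, so $T\le2^{C\gamma j}$. Their derivatives through order $\rho$ are at most $CL^\rho2^{-j(\sigma-2)/2}$.

Choose $\gamma$ so that $T^{2n+1}\le2^{jn/8}$ and $T^4\le2^{j/2}$. Then choose the constant $j_0$ large enough that (9) applies at every level $j\ge j_0$.

It remains to represent $\phi_0$ minus the added quadratics. This function differs from $\phi$ in $C^2$ by at most $C2^{-j_0(\sigma-2)/2}$. It is therefore strongly convex for large $j_0$, and Lemma 2 gives it size $C\epsilon^{-\nu}$.

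Since the $\kappa_{jb}$ have bounded sum, the total error is $C\epsilon$. The total size is at most

$$C\sum_{j=j_0}^J(J-j+1)\Big(\frac{2^{jn/2}}{\sqrt j}+J\,2^{Jn/4}\Big)\le C\,\frac{2^{Jn/2}}{\sqrt J}.$$

Replacing $\epsilon$ by a constant multiple completes the proof of Theorem 1. ∎

## Solution for Example 3: General Convex Costs

Without strong convexity, one tangent plane can lie close to many parts of the graph. The main task is to show that this happens rarely.

Let $B=[-4,4]^n$. Let $\mathcal F$ be the class of convex functions $F:Q\to[0,2]$ that have a subgradient in $B$ at every point. After scaling and adding a constant, it suffices to treat $\phi\in\mathcal F$.

Extend $F\in\mathcal F$ to $\mathbb R^n$ as the supremum of its affine minorants with slope in $B$, plus $\frac12\operatorname{dist}(x,Q)^2$. The extension has a subgradient in $B$ at each point of $Q$. Call these extensions and their conjugates *standard*. Every standard function satisfies

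$$\big|f(x)-\tfrac12|x|^2\big|\le C(1+|x|). \tag{11}$$

An operator bound of the following kind appears in Korsky [9]. We give a short proof by complex interpolation.

**Lemma 6:** *For standard $f$ and $A,\delta>0$, the kernel $\Gamma_A(x,p)=\delta^{-n/2}\mathbf 1[S(x,p)\le A\delta]$ has norm at most $e(2\pi A)^{n/2}$ on $L^2(\mathbb R^n)$.*

**Proof:** For bounded, compactly supported $a,b\ge0$, let

$$\Xi(z)=z^{n/2}\iint a(x)b(p)e^{-zS(x,p)}\,dx\,dp.$$

This function is holomorphic for $\operatorname{Re}z>0$ and continuous up to the boundary. It is $O(|z|^{n/2})$ there because $S\ge0$.

At $z=iy$ the exponential equals $e^{-iyf(x)}e^{-iyf^*(p)}e^{iy\,x\cdot p}$. Plancherel's theorem therefore gives $|\Xi(iy)|\le(2\pi)^{n/2}\|a\|_2\|b\|_2$. By the Phragmén–Lindelöf principle, the same bound holds throughout the half-plane. Take $z=1/(A\delta)$ and use $\mathbf 1[S\le A\delta]\le e^{1-S/(A\delta)}$. ∎

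The next lemma is a version for functions of the familiar covering by Macbeath regions; compare [1]. We write $|U|$ for the volume of a set $U$.

**Lemma 7:** *Let $f$ be standard. For each $0<\delta\le1$, the cube $B$ is covered by at most $C\delta^{-n/2}$ parallelepipeds, called $\delta$-cells. They have centres in $B$, lie in a fixed ball, and satisfy:*

*(a) For every $p$, the function $S(\cdot,p)+\delta$ varies by a factor of at most 3 on each cell. On each cell, identified with $Q$, we have $f=g+\delta F$, where $g$ is affine and supports $f$ at the centre, and $F\in\mathcal F$.*

*(b) For $\eta\le\delta$, a $\delta$-cell meets at most $C(\delta/\eta)^{2n}$ of the $\eta$-cells.*

**Proof:** Put $\bar S=S+\delta$ and define

$$d_\delta(x,y)=\sup_p\Big|\log\frac{\bar S(y,p)}{\bar S(x,p)}\Big|,\qquad E(x)=\{h:f(x+h)+f(x-h)\le2f(x)+2\delta\}.$$

The set $E(x)$ is a symmetric convex body. Membership of $h$ means that $f(x\pm h)\le f(x)+\delta\pm s$ for some real $s$. By conjugacy,

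$$h\in E(x)\iff\text{for some }s,\quad|s-p\cdot h|\le\bar S(x,p)\text{ for all }p. \tag{12}$$

Consequently,

$$d_\delta(x,y)\le R\ \Longrightarrow\ E(y)\subset e^RE(x)\ \text{ and }\ y-x\in(e^R-1)E(x). \tag{13}$$

For $h\in E(x)$, nonnegativity of $S$ gives $S(x\pm h,p)\le2\bar S(x,p)$. Convexity then gives

$$|\bar S(x+th,p)-\bar S(x,p)|\le2t\,\bar S(x,p)\qquad(0\le t\le1). \tag{14}$$

In particular, $d_\delta(x,x+th)\le4t$ when $t\le1/4$.

Put $\theta=1/(8n)$, and call a set *separated* if its mutual $d_\delta$-distances are at least $\theta$. The *cores* $U_x=x+(\theta/9)E(x)$ of a separated set are disjoint. Suppose the set has diameter at most $R$ and contains $x$. By (13), every core contains a translate of $(\theta/9)e^{-R}E(x)$ and lies in $x+2e^RE(x)$. Comparing volumes, we find that

$$\text{a separated set of diameter at most }R\text{ has at most }Ce^{2nR}\text{ points}. \tag{15}$$

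Let $P(x)=\{p:S(x,p)\le\delta\}$, and take $p_0\in\partial f(x)$. If $|(p-p_0)\cdot h|\le\delta$ on $P(x)$, convexity gives $|(p-p_0)\cdot h|\le\bar S(x,p)$ for all $p$. By (12), $E(x)$ contains $\delta$ times the polar of $P(x)-P(x)$. John's ellipsoid theorem yields

$$|E(x)|\,|P(x)|\ge c\delta^n. \tag{16}$$

For a finite separated subset of $B$, put $a=\sum_x\mathbf 1_{U_x}/|U_x|$. By (11), a fixed ball $B'$ contains all the sets $x+E(x)$ with $x\in B$, and all the sets $P(y)$ with $y$ in a core. For such $y$, (13) and (16) give

$$a(y)\le C\delta^{-n}|P(y)|=C\delta^{-n/2}(\Gamma_1\mathbf 1_{B'})(y).$$

Lemma 6 now shows that

$$\|a\|_2\le C\delta^{-n/2}. \tag{17}$$

The number of points is $\int a\le C\|a\|_2\le C\delta^{-n/2}$.

Take a maximal separated subset of $B$. By (13), the sets $x+2\theta E(x)$ cover $B$. An Auerbach basis for $E(x)$ gives a parallelepiped centred at $x$ that contains this set and lies in $x+2n\theta E(x)=x+\frac14E(x)$. These parallelepipeds are the cells.

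The factor 3 follows from (14). Hence every affine function supporting $f$ at a point of a cell is within $2\delta$ of $f$ on that cell. So $F$ takes values in $[0,2]$ and has supporting functions with values in $[-2,2]$. Their slopes lie in $B$, which proves (a). Part (b) follows from (15) and the inequality $d_\eta\le d_\delta+\log(\delta/\eta)$. ∎

The functions $g$ recover Dudley's bound:

$$\text{each }F\in\mathcal F\text{ is within }2\delta\text{ of a maximum of }C\delta^{-n/2}\text{ affine functions bounded by }C\text{ on }Q. \tag{18}$$

**Lemma 8:** *Let $f$ be standard, $0<\delta\le1$ and $A\ge1$. Join a $\delta$-cell of $f$ to a $\delta$-cell of $f^*$ if $S\le A\delta$ somewhere on their product. There are $\gamma>0$ and $C$, depending only on $n$ and $A$, such that*

$$\sum_{\text{cells of }f\text{ and of }f^*}(\text{degree})^{1+\gamma}\le C\delta^{-n/2}.$$

**Proof:** By symmetry it suffices to sum over the cells of $f^*$. Let $\Sigma'$ be one of degree $D\ge1$. By Lemma 7(a), applied in both variables, $S\le A_0\delta$ on the product of $\Sigma'$ with each neighbour, where $A_0=9(A+1)$. Put $A_1=6(A_0+1)$.

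We first attach a chain of sets to at least half of the neighbours. Consider those centres $x$ of neighbours such that $\bar S(y,\cdot)\le e^R\bar S(x,\cdot)$ for all centres $y$ of neighbours. They have mutual distances at most $R$. For large $D$, (15) lets us take $R\ge c\log D$ so that there are at most $D/2$ of them. For each remaining centre $x$ there are a centre $y$ of a neighbour and a slope $q$ with

$$\bar S(y,q)>e^R\bar S(x,q).$$

Put $x_t=(1-t)x+ty$ and $\mu_t=(1-t)\bar S(x,\cdot)+t\bar S(y,\cdot)$. The difference $\mu_t-\bar S(x_t,\cdot)$ is constant. Evaluating it on $\Sigma'$ shows that it lies in $[0,A_0\delta]$. Hence

$$\mu_t/(A_0+1)\le\bar S(x_t,\cdot)\le\mu_t. \tag{19}$$

Choose $t_1<\dots<t_m$ in $[e^{-R},\frac12]$ with consecutive ratios $2A_1$ and with $m\ge c\log D-C$. For bounded $D$, use all the neighbours and take $m=0$. Put $t_0=0$ and

$$X_i=x_{t_i}+\tfrac14E(x_{t_i})\quad(0\le i\le m),\qquad P_i=P(x_{t_i})\quad(1\le i\le m),\qquad P_{m+1}=\Sigma'.$$

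These sets have three properties.

1. The sets $X_1,\dots,X_m$ are disjoint. Indeed, by (14) and (19), the ratio $\bar S(\cdot,q)/\bar S(y,q)$ lies between $t_i/(2A_0+2)$ and $3t_i$ on $X_i$.
2. We have $S\le A_1\delta$ on $X_i\times P_j$ whenever $i\le j$. This follows from (14) and (19), since $\mu_t\le2\mu_{t'}$ for $t\le t'\le\frac12$ and $\mu_t\le(A_0+1)\delta$ on $\Sigma'$.
3. By (16), $|X_i||P_i|\ge c\delta^n$ for $1\le i\le m$.

We now sum powers of $\Gamma=\Gamma_{A_1}$, as in Rubio de Francia's iteration. By Lemma 6, for a small constant $s>0$ the operator

$$\widetilde\Gamma=\sum_{k\ge0}s^k\,\Gamma(\Gamma^*\Gamma)^k$$

has norm at most $C$. The kernel of $\Gamma(\Gamma^*\Gamma)^k$ at $(x',p)\in X_0\times\Sigma'$ is

$$\int\Gamma(x',p_1)\Gamma(z_1,p_1)\Gamma(z_1,p_2)\cdots\Gamma(z_k,p_k)\Gamma(z_k,p)\,\prod_l dz_l\,dp_l.$$

For each choice $1\le i_1<\dots<i_k\le m$, restrict $(z_l,p_l)$ to $X_{i_l}\times P_{i_l}$. By properties 1–3, these regions are disjoint and each contributes at least $c^k\delta^{-n/2}$. Thus, on $X_0\times\Sigma'$,

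$$\widetilde\Gamma\ge\delta^{-n/2}(1+cs)^m\ge c\,\delta^{-n/2}D^\gamma$$

for some constant $\gamma>0$.

Let $a$ be the function in (17), and let $b$ be the corresponding function for $f^*$. Each has integral 1 on every one of its cores. Therefore

$$c\,\delta^{-n/2}\sum_{\Sigma'}D^{1+\gamma}\le\langle a,\widetilde\Gamma b\rangle\le C\delta^{-n}.\qquad∎$$

**Lemma 9:** *Any family of at most $\epsilon^{-3n}$ members of $\mathcal F$ has a common program of error $\epsilon$, range $C$ and size $C\epsilon^{-n/2}/\log(1/\epsilon)$.*

**Proof:** By Bronshtein's theorem [4], $\mathcal F$ has a $\zeta$-net in the uniform norm with $T\le\exp(C\zeta^{-n/2})$ elements. Using (18), replace these by functions $H_\tau$, each a maximum of $C\zeta^{-n/2}$ uniformly bounded affine functions. Every member of $\mathcal F$ is within $3\zeta$ of some $H_\tau$. For a small constant $\alpha>0$, choose

$$\zeta^{-n/2}=\alpha\log(1/\epsilon),\qquad\delta=\epsilon/(3\zeta).$$

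Then $T\le\epsilon^{-C\alpha}$.

Let $f$ be the standard extension of a member of the family. On $Q$,

$$f(x)=\max_\Sigma\ \max_{p\in\Sigma}\big(p\cdot x-f^*(p)\big),$$

where $\Sigma$ runs over the $\delta$-cells of $f^*$. The number of these cells is at most $r=C\delta^{-n/2}$, which is of order $\epsilon^{-n/2}/\log(1/\epsilon)$.

Parametrize $\Sigma$ affinely as $p(v)$, $v\in Q$. By Lemma 7(a), $f^*(p(v))$ is within $\epsilon$ of $g(p(v))+\delta H_\tau(v)$ for some $\tau$. Make this replacement. By the minimax theorem, the inner maximum becomes

$$\min_h\ \max_{v\in\{0,1\}^n}\big(\ell_v(x)-\delta h(v)\big),\qquad\ell_v(x)=p(v)\cdot x-g(p(v)).$$

Here $h$ runs over the convex hull of the affine functions defining $H_\tau$. This is a piece whose pattern depends only on $\tau$, with $\eta=C\delta$ and $m\le C\log(1/\epsilon)$. The $\ell_v$ are uniformly bounded on $Q$. For small $\alpha$, we have $\epsilon\le\delta\le K=21T^4\eta\le1$.

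It remains to count the active pieces at $x\in Q$. Since $g\le f^*$, the largest $\ell_v(x)$ over all pieces is at least $f(x)$. An active cell therefore has a vertex with $S(x,p)\le K+2\delta$. At its centre, $S(x,p)\le12K$.

This centre lies in a $K$-cell of $f^*$ that is joined, with threshold $A=12$, to a fixed $K$-cell of $f$ containing $x$. By Lemma 8 there are at most $CK^{-n/(2+2\gamma)}$ such cells. Lemma 7(b) then bounds the number of active pieces by

$$\Delta\le CT^{8n}\epsilon^{-n/(2+2\gamma)}.$$

For small enough $\alpha$, the second term in the size bound of Lemma 5 is of lower order than $r$. ∎

**Proof of the upper bound in Theorem 2:** Let $f$ be the standard extension of $\phi$, and put

$$M=\epsilon^{-n/4}/\sqrt{\log(1/\epsilon)}.$$

Use the levels $\delta_j=2^{J-j}\epsilon$ for $0\le j\le J$, with $J$ chosen so that $\delta_0^{-n/2}$ is of order $M$. Then $J$ is of order $\log(1/\epsilon)$, and $2^{Jn/2}$ is of order $MJ$.

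For $j<J$, the functions $F$ on the $\delta_j$-cells of $f$ have a common program of error $2^{j-J}$ and size

$$r_j\le C(j+1)M2^{-jn/2}.$$

For $j\le J/2$ this follows from Lemma 9: the error is at most $C\epsilon^{1/4}$, and there are at most $C\epsilon^{-n/2}$ cells. For $j>J/2$ it follows from (18), with $\Phi$ the maximum of its arguments. The same holds for $f^*$. Let the constant $A$ bound the ranges of all these programs.

At each level, form the graph of Lemma 8 with threshold $10+8A$. Let $\gamma$ be its exponent, and fix $\beta$ with

$$\frac{n}{2(1+\gamma)}<\beta<\frac n2.$$

Call a $\delta_j$-cell *heavy* if its degree exceeds $2^{\beta j}$, and *light* otherwise. By Lemma 8, the number of heavy $\delta_j$-cells is at most

$$CM2^{jn/2-j\beta(1+\gamma)}\le CM2^{-cj}.$$

At each level, assign to every $x\in B$ one cell of $f$ containing it. Let $j(x)$ be the least $j\in\{0,\dots,J\}$ such that the assigned cells at levels $j,\dots,J-1$ are all light. Put $X_j=\{x:j(x)=j\}$. Define sets of slopes $P_j$ in the same way using $f^*$.

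If $j\ge1$, every point of $X_j$ lies in a heavy cell of level $j-1$. By Lemma 7(b), the points of $X_j$ use at most $CM2^{-cj}$ cells of level $j$. This bound also holds for $j=0$.

The sets $X_j\times P_{\le j}$ and $X_{<j}\times P_j$ partition $B\times B$. Consider $X_j\times P_{\le j}$ with $j<J$. All assigned level-$j$ cells on both sides are light. Apply Lemma 4(b) to the cells assigned to $X_j$. Take for $\mathcal N$ the neighbourhoods, among these cells, of the light cells of $f^*$, and take $\Delta=2^{\beta j}$. We get

$$R_{2\epsilon}(X_j,P_{\le j})\le CM\big(2^{-cj}+(j+1)^22^{-j(n/2-\beta)}\big).$$

For $j=J$ the same bound follows from Lemma 4(a). The sets $X_{<j}\times P_j$ are treated by exchanging $f$ and $f^*$.

Summing over $j$ gives $R_{2\epsilon}(B,B)\le CM$. By Lemma 1(a), $\operatorname{size}(\phi,2\epsilon)\le CM$. ∎

The programs constructed here are dense, and their constants are large. We do not claim that they can be solved faster than Dantzig's. The theorems settle the order of the number of activities: for both classes, it is the square root of $\mathcal H/\log(1/\epsilon)$, where $\mathcal H$ is the number of bits needed to specify a member of the class to within $\epsilon$.
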